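# How Badly Can Agents with Causal Misperceptions Be Fooled?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent fits a directed acyclic graph to long-run data and uses it to estimate one variable after observing some others. Spiegler (2020) showed that, with one observed variable, all such estimates are correct on average exactly when the graph is perfect. This paper studies how large the error can be, for every graph and every set of observed variables. The worst case is taken over all full-support distributions with a given marginal for the estimated variable and arbitrary finite ranges for the others. A graphical condition separates two regimes. In the first, the agent can be made almost certain of any chosen value, however unlikely it is. In the second, the average belief in a binary event of probability $\mu\le 1/2$ has infimum of order $\mu^{\kappa}$ and supremum of order $\mu^{1/w}$. The integers $\kappa$ and $w$ are given by explicit graphical formulas and can be computed in polynomial time. With one observed variable, a graph's worst bias over all binary estimated variables is exactly $0$, $1/4$ or $1$.

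## 1 Introduction

A firm that manages its reputation, or a lobbyist who supplies evidence to a regulator, gains from shifting someone else's average belief. Rational expectations make this impossible. Spiegler (2020) showed that many wrong causal models make it impossible too. His agent fits a directed acyclic graph (DAG) to objective data and conditions on one observed variable. The agent's estimates of all other variables are correct on average, for every objective distribution, if and only if the DAG is *perfect*, meaning that any two parents of a node are linked.

That theorem tells us when some bias is possible. It does not distinguish an agent who can be nudged from one who can be convinced of something that is almost always false. The following example shows that similar models can fall on opposite sides of this distinction.

*Example 1.1: Two reviews*

A product has high quality ($\theta=1$) with probability $\mu$ and low quality ($\theta=0$) otherwise. A consumer reads two reviews, $t_1$ and $t_2$. Suppose first that her model is
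$$t_1\leftarrow\theta\rightarrow t_2 .$$
A firm can exploit her by correlating the reviews, but only within limits. We will see that for small $\mu$, her average belief in high quality can be raised to order $\sqrt\mu$ or lowered to order $\mu^2$, and no further.

Now suppose she believes that quality determines the product's distinguishing feature $h$, and that the reviews are independent reports about this feature:
$$\theta\rightarrow h,\qquad t_1\leftarrow h\rightarrow t_2 .$$
Let $z$ be uniform on $\{1,\dots,M\}$ and independent of $\theta$. In reality, $h=z$ for good products, $h=0$ for bad ones, and $t_1=t_2=z$. The reviews say nothing about quality. Yet the consumer's fitted model treats their agreement as a coincidence unless the product is good. Her posterior is always
$$\frac{\mu/M}{\mu/M+(1-\mu)/M^2},$$
which tends to one as $M$ grows. Both DAGs are perfect, but only the first keeps her belief tied to the truth.

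*Overview of the model and the main results*

Section 2 presents the model, with an arbitrary DAG and an arbitrary set of observed variables. The distribution of the estimated variable is held fixed. The rest of the objective distribution, including the finite ranges of the other variables, is free.

Section 3 contains three results. Proposition 1 characterizes the agents who can be made almost certain of any chosen value, and gives an explicit bound for everyone else. Proposition 2 covers all the remaining agents. For a binary estimated variable, it determines both extremes of the average belief up to factors that depend only on the number of nodes. Proposition 3 returns to the case of one observed variable and computes every DAG's worst bias over binary estimated variables. Section 4 gives two applications.

## 2 The Model

Let $R$ be a DAG on a set $N$ of $n$ nodes. Node $j$ represents a variable $x_j$ with a finite range. Its set of parents is $R(j)$, and its *family* is $F(j)=R(j)\cup\{j\}$. Given an objective distribution $p$ with full support, the agent's belief is
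$$p_R(x)=\prod_{j\in N}p(x_j\mid x_{R(j)}).$$

The agent observes $x_A$, where $A\subset N$, and estimates a *target* $x_i$, where $i\notin A$. Nodes outside $A$ are called *hidden*. They appear in the long-run data but are not seen when the estimate is made. The target has range $\Omega$, with $m=|\Omega|\ge2$, and objective marginal $\mu$. The agent's *average belief* is
$$\nu(\omega)=\sum_{x_A}p(x_A)\,p_R(x_i=\omega\mid x_A).$$
For a real-valued target, the mean of $\nu$ is the average estimate studied by Spiegler (2020).

Let $\mathcal P(\mu)$ be the set of full-support distributions under which $x_i$ has marginal $\mu$, allowing all finite ranges for the other variables.

**Definition 1** *The agent is* unbiased *if $\nu=\mu$ for every objective distribution. She can be* totally fooled *if $\sup_{p\in\mathcal P(\mu)}\nu(\omega)=1$ for every $\Omega$, every full-support $\mu$ and every $\omega\in\Omega$.*

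Nodes that neither belong to $A\cup\{i\}$ nor have a descendant there sum out of $p_R$ without affecting $\nu$. Whenever a target is fixed, I delete them. Thus every node has a directed path, possibly trivial, to $A\cup\{i\}$.

## 3 General Results

Two nodes are *adjacent*, or *neighbors*, if they are linked in either direction. A *clique* is a set of pairwise adjacent nodes. A *v-collider* is a configuration $u\to k\leftarrow v$ whose *upper nodes* $u$ and $v$ are not adjacent. A DAG is perfect if it has no v-collider. A child or neighbor of a set is a child or neighbor of one of its members.

I use the following known fact. Result numbers for Spiegler (2020) refer to the version of September 6, 2018.

**Lemma 1 (Spiegler (2017); Spiegler (2020), Corollary 2)** *If $G$ is a perfect DAG and $p$ has full support, then $p_G$ and $p$ have the same marginal on every clique of $G$.*

The *moral graph* joins any two nodes that lie in a common family (Lauritzen et al. (1990)). Let $C$ be the connected component of $i$ in the moral graph after $A$ is removed. Call the connected components of $C-\{i\}$ in the moral graph *cells*.

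**Definition 2** *Let $W$ be a nonempty set of hidden nodes that is connected in the moral graph. It is* regular *if:*

*(a) no v-collider has one upper node in $W$ and the other in $W\cup A$; and*

*(b) every observed child of $W$ is adjacent to every other observed neighbor of $W$.*

When $W$ is a cell, (a) permits v-colliders in which the target is an upper node. When $W=C$, it does not. If $C$ is regular, then so is every cell.

### 3.1 Total Fooling

**Proposition 1** *The agent can be totally fooled if and only if some cell is not regular. If every cell is regular, then for every objective distribution and every $\omega\in\Omega$,*
$$\nu(\omega)\ \ge\ \mu(\omega)\left(\frac{\mu(\omega)}{m}\right)^{n}.\tag{1}$$

The bound does not depend on the ranges of the other variables. Because it holds for every value of the target, it keeps $\nu(\omega)$ away from one as well as from zero.

In Example 1.1, the first DAG has no cells, so (1) applies. In the second, the cell $\{h\}$ violates (b).

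The example also conveys the general mechanism. An irregular cell lets us build a correlation that the agent takes for a coincidence unless $x_i=\omega$. Large ranges make this coincidence look arbitrarily improbable.

### 3.2 Rare Events

Suppose now that every cell is regular. The extent of the remaining bias is governed by two integers.

Let $K$ be the set of nodes whose family meets $C$. Partition $K$ into *blocks* as follows. Each cell together with its children forms a block, and each remaining node of $K$ forms a block on its own. Blocks are disjoint because no family meets two cells. Let $B^*$ be the block that contains $i$.

For a block $B$, let $S_B$ be the set of observed nodes in the families of its members, and let $I_B=S_B-B$.

*The exponent of overestimation*

Let $B\ne B^*$. A node of $B$ is *exposed* if it can be reached from $i$ by a directed path whose subsequent nodes all lie in $B$. Let $J_B$ be $S_B$ with the exposed nodes removed. Define
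$$B\prec B'\quad\text{if}\quad B'\ne B^*\ \text{ and }\ S_B\subseteq J_{B'} .$$
Every block $B\neq B^*$ contains a child of $i$. Following a directed path from this child to its first observed node gives an exposed member of $S_B$. Hence $J_B\subsetneq S_B$, and $\prec$ is a strict partial order. Let
$$w=\text{the largest number of pairwise incomparable blocks}.\tag{2}$$

*The exponent of underestimation*

Let $H$ be the moral graph with all pairs of observed nodes joined. A *system* is a nonempty collection $\mathcal U$ of sets of nodes, each of which contains $i$ and is connected in $H$. Let $D_{\mathcal U}(T)=1$ if $T$ meets every member of $\mathcal U$, and $D_{\mathcal U}(T)=0$ otherwise. For any function $D$ on sets of nodes, write
$$\Psi(D)=\sum_{j\in K}\big[D(F(j))-D(R(j))\big]-\sum_{B}\big[D(S_B)-D(I_B)\big],$$
and let
$$\kappa=\max_{\text{systems }\mathcal U}\big\{D_{\mathcal U}(A)+\Psi(D_{\mathcal U})\big\}.\tag{3}$$
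The system $\{\{i\}\}$ shows that $\kappa\ge1$.

For a binary target, I write $\mu$ and $\nu$ for $\mu(1)$ and $\nu(1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons up to positive factors that depend only on $n$.

**Proposition 2** *Suppose that every cell is regular and $\Omega=\{0,1\}$. Then, for all $\mu\in(0,\frac12]$,*
$$\inf_{p\in\mathcal P(\mu)}\nu\ \asymp\ \mu^{\kappa},\qquad\qquad \sup_{p\in\mathcal P(\mu)}\nu\ \asymp\ \mu^{1/w}.$$
*Both $\kappa$ and $w$ can be computed in time polynomial in $n$. If $C$ is regular, the agent is unbiased and $\kappa=w=1$. Otherwise, $\kappa\ge2$.*

To interpret $w$, note that the agent's posterior odds are a product of one term per block. Along a chain of $\prec$, each term takes account of the evidence used by the earlier ones. Incomparable blocks do not, so the agent can be led to count the same evidence $w$ times.

The exponent $\kappa$ reflects the opposite error. The agent can be led to believe that the rare event requires several separate rare occurrences, when in fact they always come together.

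### 3.3 A Single Signal

Let $A=\{0\}$, as in the main theorem of Spiegler (2020), and consider the DAG before any nodes are deleted. Let $\beta(R)$ be the supremum of $|\nu-\mu|$ over all targets $i\ne0$ and all full-support distributions in which $x_i\in\{0,1\}$ and the other ranges are finite.

Call $R$ *exceptional* if it has exactly one v-collider, this v-collider has the form $u\to0\leftarrow v$, and neither $u$ nor $v$ has any neighbor other than $0$.

**Proposition 3** *Let $A=\{0\}$. Then $\beta(R)=0$ if $R$ is perfect, $\beta(R)=\frac14$ if $R$ is exceptional, and $\beta(R)=1$ in every other case.*

**Proof.** The perfect case is Spiegler's. Suppose there is a v-collider $u\to k\leftarrow v$ with $k\ne0$, and take $k$ as the target. One upper node lies in a cell, and the other is in the same cell or is observed. Proposition 1, with $\mu$ arbitrarily small, gives $\beta(R)=1$.

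Suppose instead that all v-colliders point into $0$, and fix one of them, $u\to0\leftarrow v$. If some node outside $\{u,v,0\}$ is a parent of $0$ or a neighbor of $u$ or $v$, take it as the target. Then $u$ and $v$ share a cell, and again $\beta(R)=1$. If there is no such node, $R$ is exceptional.

In an exceptional DAG, $C$ is regular for every target other than $u$ and $v$, so these targets have no bias. By symmetry, it remains to consider the target $u$, for which the DAG reduces to $u\to0\leftarrow v$. Let $a_s=p(x_u=1,x_0=s)$ and $b_s=p(x_u=0,x_0=s)$. Since $p(x_v)\ge p(x_u,x_v)$,
$$p_R(x_u=1,x_0=s)\ge\mu a_s,\qquad p_R(x_u=0,x_0=s)=(1-\mu)b_s+c_s,$$
where $c_s\ge0$ and $\sum_sc_s=\mu(1-\mu)$. Let $\lambda=\min\{1,\frac1{2(1-\mu)}\}$. The contribution of signal $s$ to $\nu$ is at least
$$\frac{\mu a_s(a_s+b_s)}{\mu a_s+c_s+(1-\mu)b_s}\ \ge\ \mu a_s\min\Big\{\frac{a_s}{\mu a_s+c_s},\frac1{1-\mu}\Big\}\ \ge\ \mu\big[2\lambda a_s-\lambda^2(\mu a_s+c_s)\big].$$
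The last step uses $\frac1{1-\mu}\ge2\lambda$ and the inequality $y\ge2\lambda-\lambda^2/y$ for $y>0$. Summing over $s$ and using $\mu(1-\lambda)\le|\mu-\frac12|$ gives
$$\nu\ge\mu^2-\mu^2(1-\lambda)^2\ge\mu-\tfrac14 .$$
Exchanging the two values of the target gives $\nu\le\mu+\frac14$.

For tightness, let $\mu=\frac12$ and let $x_v=x_u$ with probability close to one. Let $x_0=x_v$, except that $x_0=2$ when $(x_u,x_v)=(0,1)$, and add vanishing noise to $x_0$. In the limit, the signals $1$ and $0$ are equally likely and induce the posteriors $1$ and $\frac12$. Hence $\nu\to\frac34$. ■

## 4 Two Applications

### 4.1 Persuasion

A sender chooses $p\in\mathcal P(\mu)$ for a binary target. The agent approves a project if her posterior on $x_i=1$ reaches a fixed threshold $\bar e\in(0,1)$. Under rational expectations, the approval probability is at most $\mu/\bar e$ (Kamenica and Gentzkow (2011)).

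**Corollary 1** *If some cell is not regular, the supremum of the approval probability is one. If every cell is regular and $w\ge2$, the supremum is of order $\mu^{1/w}$ as $\mu\to0$, with constants that depend on $n$ and $\bar e$.*

The first claim follows from Proposition 1. For the second, the upper bound follows from Proposition 2 and Markov's inequality. The lower bound follows from Step 6 of its proof, with $\tau=\varepsilon\mu^{1/w}$ for a small fixed $\varepsilon$.

For instance, suppose the agent treats $k\ge2$ observed reports as independent given the target. Her DAG is a star with center $i$. Every block is a singleton, and the $k$ reports are pairwise incomparable, so $w=k$. The objective in (3) is
$$D_{\mathcal U}(A)+1-\sum_{a\in A}D_{\mathcal U}(\{a\}).$$
Its maximum is $2$, attained by $\mathcal U=\{\{i,a\}:a\in A\}$. The extreme average beliefs are therefore of orders $\mu^2$ and $\mu^{1/k}$. Reports beyond the second change the exponent for exaggerating a rare event, but not the exponent for concealing it.

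### 4.2 Concealing a Rare Defect

With a single signal, the asymmetry is reversed. Suppose that $A=\{0\}$ and every cell is regular. Each block other than $B^*$ contains an exposed observed node, so there is at most one such block $B$. If it exists, $0$ is a descendant of $i$. Then $S_{B^*}=I_{B^*}$ consists of observed ancestors of $i$ (by Lemma 2 in the Appendix), so it is empty and $B^*\prec B$. Hence $w=1$, and the probability of a rare event can be exaggerated only by a bounded factor.

In contrast, $\kappa$ can be any integer above one. Let $x_i=1$ indicate a defect. A consumer sees only the last stage of a process $y_1\to y_2\to\cdots\to y_{2k}$, and believes that the defect directly affects the even-numbered stages. The only cell is $\{y_1,\dots,y_{2k-1}\}$, and it is regular.

The objective in (3) reduces to $\sum_j[D_{\mathcal U}(F(j))-D_{\mathcal U}(R(j))]$. The even stages contribute zero. Each of the other $k+1$ nodes contributes one when $\mathcal U=\{\{i,y_1,y_3,\dots,y_{2k-1}\}\}$. Thus the consumer's average assessment of the defect's probability can be driven down to order $\mu^{k+1}$, and no lower.

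## 5 Related Literature

The model of belief formation is due to Spiegler (2016). Ambuehl, Bhui and Thysen (2026) survey the subsequent literature.

The closest paper is Spiegler (2020). It characterizes unbiasedness with one signal and calculates the bias in particular applications. Its reputation example uses the smallest exceptional DAG and obtains a bias of at most $1/16$ under a specific review technology. Proposition 3 shows that the tight bound across all technologies is $1/4$.

That paper also considers perfect DAGs with several signals. Its Proposition 8 states that unbiased estimates of all hidden variables require $A$ to be a union of mutually disconnected cliques. This condition is sufficient but not necessary, as the chain $1\to2\to3\to4$ with $A=\{1,2,3\}$ shows. I do not use that result.

Eliaz, Spiegler and Weiss (2021) conduct a worst-case analysis of a different quantity, the correlation predicted by a recursive linear model. Levy, Moreno de Barreda and Razin (2022) study the receiver represented by the star in Section 4.1. They show that a sender with an unlimited number of signals can induce any state-dependent posterior. Total fooling is a weaker objective, but Proposition 1 shows when it is attainable with a fixed set of signals, for any DAG.

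The proofs borrow several ideas. The use of nearly degenerate distributions to generate bias, and the argument for unbiasedness in Step 1, follow Spiegler (2020). The strategy behind $\kappa$ is inspired by the work of Kopparty and Rossman (2011) on graph homomorphisms. They bound an exponent by gluing marginals along a chordal graph, reduce the bound to a linear program using Markov random fields, and match it with a construction.

## 6 Conclusion

Causal models that permit systematic bias differ widely in how much they permit. Some allow the agent to be convinced of any value of the target. For all the others, the extreme average beliefs in a rare binary event follow power laws whose exponents can be read from the graph.

These are worst-case results. The bounds on beliefs remain valid when the ranges are fixed or the objective distribution must satisfy further economic restrictions, but they may then cease to be tight. I have not determined the best constants in Proposition 2, or the exponents for targets with more than two values.

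## Appendix: Proofs

### Preliminaries

**Lemma 2** *Let $W$ be a nonempty hidden set that is connected in the moral graph and satisfies (a). Exactly one node $r\in W$, called its* root*, has no parent in $W$. Every node of $W$ is reached from $r$ by a directed path in $W$. The observed parents of $r$ are exactly the observed neighbors of $W$ that are not children of $W$.*

**Proof.** By (a), members of $W$ that share a family are adjacent, so $W$ is connected by links. If two members had no parent in $W$, a shortest path in $W$ between them would contain a v-collider, contrary to (a). Tracing parents within $W$ therefore always leads to the same node $r$.

By acyclicity, no parent of $r$ is a child of $W$. Conversely, let $u$ be an observed neighbor that is not a child, so that $u\to j$ for some $j\in W$. If $j$ has a parent $j'\in W$, then $u$ and $j'$ are adjacent by (a), and hence $u\to j'$. Iterating gives $u\to r$. ■

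**Lemma 3** *Let $W$ be regular. Let $S$ be its set of observed neighbors, let $I$ be the set of observed parents of its root, and let $V=W\cup S$. For any full-support distribution $\rho$ of $x_V$, the distribution*
$$\hat\rho(x_V)=\rho(x_I)\prod_{j\in V-I}\rho(x_j\mid x_{R(j)\cap V})$$
*agrees with $\rho$ on $S$, and on $F(j)\cap V$ for every $j$ that is a member or a child of $W$.*

**Proof.** Let $G$ be the DAG on $V$ in which $I$ is completely linked and has no outside parents, while each $j\in V-I$ has parents $R(j)\cap V$. Then $\hat\rho=\rho_G$.

Take two nodes $u,v\in S$, not both in $I$. One of them, say $v$, is a child of $W$, so they are adjacent in $R$ by (b). Their link is retained in $G$ unless it is $v\to u$ with $u\in I$, which would create a cycle through the root. Hence $S$ is a clique of $G$.

Take two nodes of $F(j)\cap V$, at least one of them in $W$. They are adjacent in $R$ by (a). Their link is retained because no node of $I$ is a child of $W$. Hence $F(j)\cap V$ is also a clique. In particular, $G$ is perfect, and Lemma 1 applies. ■

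*Completions.* Let $\pi$ be a distribution, possibly without full support, under which $x_i$ has the full-support marginal $\mu$. A configuration $x_T$ is *null* if $\pi(x_T)=0$. A *completion* is a collection of conditional distributions $\sigma_j(x_j\mid x_{R(j)})$ that agree with those of $\pi$ whenever $x_{R(j)}$ is not null. Put $q=\prod_j\sigma_j$. Since $q(x)>0$ whenever $\pi(x)>0$, the average belief $\sum_{x_A:\pi(x_A)>0}\pi(x_A)q(x_i\mid x_A)$ is well defined.

**Lemma 4** *For every completion there are $p_\varepsilon\in\mathcal P(\mu)$ such that $p_\varepsilon\to\pi$ and $p_\varepsilon(x_j\mid x_{R(j)})\to\sigma_j$ for all $j$. Consequently, the average beliefs converge.*

**Proof.** Let $\sigma_j^\varepsilon\to\sigma_j$ be strictly positive conditional distributions, and let $q_\varepsilon=\prod_j\sigma^\varepsilon_j$. Set
$$p_\varepsilon(x)=\varepsilon q_\varepsilon(x)+\pi(x)\Big(1-\varepsilon\frac{q_\varepsilon(x_i)}{\mu(x_i)}\Big).$$
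For small $\varepsilon$, this belongs to $\mathcal P(\mu)$. At a null parent configuration, its conditional distribution is exactly $\sigma_j^\varepsilon$. At any other, the conditional distribution converges to that of $\pi$. ■

The *alarm completion with value $\omega$* is defined as follows. Add a new symbol $\dagger$ to the range of every $j\ne i$. At a null parent configuration, node $j\ne i$ takes the value $\dagger$, and node $i$ takes the value $\omega$. Then
$$q(x)>0,\quad \pi(x_A)>0,\quad x_i\ne\omega\quad\Longrightarrow\quad\pi(x_{F(j)})>0\ \text{ for all }j.\tag{4}$$
Indeed, if $q(x)>0$ and $x_{F(j)}$ is null, then $x_{R(j)}$ is null. So either $j=i$ and $x_i=\omega$, or $x_j=\dagger$. In the latter case, $\dagger$ propagates along a directed path to $A\cup\{i\}$. This makes $x_A$ null or forces $x_i=\omega$.

*The block formula.* For a block $B$, let $V_B$ be the union of its members' families, with $i$ removed. Define a measure on $x_{V_B}$, and a function of $x_{S_B}$ obtained from its marginal, by
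$$Q_B^\omega(x_{V_B})=p(x_{I_B})\prod_{j\in B}p(x_j\mid x_{R(j)})\Big|_{x_i=\omega},\qquad \ell_B(\omega)=\frac{Q_B^\omega(x_{S_B})}{p(x_{S_B})}.$$
Families of nodes in $K$ lie in $C\cup A$, other families avoid $C$, and each cell appears in only one $V_B$. Therefore
$$p_R(\omega\mid x_A)=\frac{\prod_B\ell_B(\omega)}{\sum_{\omega'}\prod_B\ell_B(\omega')}.\tag{5}$$
Summing out the members of $B$, children before parents, gives
$$E[\ell_B(\omega)\mid x_{I_B}]=1\ \ (B\ne B^*),\qquad \sum_\omega E[\ell_{B^*}(\omega)\mid x_{I_{B^*}}]=1,\tag{6}$$
where $E$ is expectation under $p$.

Suppose now that every cell is regular. Let $p^\omega=p(\cdot\mid x_i=\omega)$, with expectation $E^\omega$. For a full-support distribution $\rho$ of $x_{V_B}$, put
$$\hat\rho=\rho(x_{I_B})\prod_{j\in B-\{i\}}\rho(x_j\mid x_{R(j)-\{i\}}).$$
This agrees with $\rho$ on $S_B$ and on each $F(j)-\{i\}$, $j\in B$. For a block without a cell, this is the chain rule. For the block of a cell it is Lemma 3, because (a) implies that $S_B$ is the cell's set of observed neighbors.

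Take $\rho$ to be the marginal of $p^\omega$. At points with $x_i=\omega$, Bayes' rule gives $p^\omega(x_T)/p(x_T)=p(\omega\mid x_T)/\mu(\omega)$, where $p(\omega\mid x_T)=1$ if $i\in T$. Hence
$$Q_B^\omega=\hat\rho\,h,\qquad h=\frac{\mu(\omega)}{p(\omega\mid x_{I_B})}\prod_{j\in B}\frac{p(\omega\mid x_{R(j)})}{p(\omega\mid x_{F(j)})}.\tag{7}$$

Let $L=\log(1/\mu(\omega))$, and let $d(T)=E^\omega\log[p^\omega(x_T)/p(x_T)]$. As a relative entropy, $d$ is nondecreasing in $T$. Also, $d(\varnothing)=0$, and $d(T)=L$ if $i\in T$. By (7),
$$\ell_B(\omega)=\frac{p^\omega(x_{S_B})}{p(x_{S_B})}\,E_{\hat\rho}[h\mid x_{S_B}].$$
Each factor of $h$ depends on a set of variables on which $\hat\rho$ agrees with $p^\omega$. Jensen's inequality therefore yields
$$E^\omega\log\ell_B(\omega)\ \ge\ d(S_B)-d(I_B)-\sum_{j\in B}\big[d(F(j))-d(R(j))\big].\tag{8}$$

### Proposition 1

**(If).** Let $W$ be a cell that is not regular, and fix $\mu$ and $\omega$. Draw $x_i$ from $\mu$ and, independently, draw $z$ uniformly from $\{1,\dots,M\}$. Let $y=0$ if $x_i=\omega$, and $y=1$ otherwise. Define $\pi$ as follows, with all unmentioned nodes constant.

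*Case 1: (a) fails.* Take a v-collider $u\to k\leftarrow v$ with $u\in W$ and $v\in W\cup A$. Set $x_j=y$ on $W-\{u,v\}$, and $x_u=yz$. Set $x_v=yz$ if $v\in W$, and $x_v=z$ if $v\in A$.

*Case 2: (a) holds and (b) fails.* Take an observed child $v$ of $W$ and another observed neighbor $u$ of $W$ that is not adjacent to $v$. Set $x_j=(1-y)z$ on $W$, and $x_u=x_v=z$.

Use the alarm completion with value $\omega$, and fix a non-null signal $x_A$. Let $\delta=1$ if $v\in A$, and $\delta=0$ otherwise.

Consider any $x$ with this signal such that $q(x)>0$ and $x_i\ne\omega$. The value of each node of $W\cup\{i\}$ indicates a value of $y$. By (4), nodes in a common family indicate the same value. Since $W\cup\{i\}$ is connected in the moral graph, they all indicate $y=1$. Moreover, $x_u=x_v$, because both nodes lie in $F(k)$ or both lie in $A$. Thus $x$ is determined by $x_i$ and $x_v$, and there are at most $mM^{1-\delta}$ such points.

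Since $u$ and $v$ are not adjacent, their parent configurations at such a point describe events that depend on $x_i$ alone. Their factors in $q(x)$ are therefore at most $1/M$ each. Hence
$$q(x_i\ne\omega,\ x_A)\le mM^{-1-\delta}.$$

Next, take the point $x$ in the support of $\pi$ that has this signal and $x_i=\omega$. Let $Z$ be the set of nodes defined to equal $z$ when $y=0$. It is $\varnothing$ or $\{v\}$ in Case 1, and $W\cup\{u,v\}$ in Case 2. Exactly $\delta$ members of $Z$ have no parent in $Z$. In Case 2 this follows from Lemma 2: the only such member is the root if $u$ is a child of $W$, and is $u$ otherwise.

We have $\pi(x_T)\in[\mu(\omega),1]$ if $T$ misses $Z$, and $M\pi(x_T)\in[\mu(\omega),1]$ otherwise. It follows that $q(x)\ge\mu(\omega)^nM^{-\delta}$. The posterior odds against $\omega$ are thus at most $m/(M\mu(\omega)^n)$ after every non-null signal. Let $M\to\infty$ and apply Lemma 4.

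**(Only if).** Suppose that every cell is regular. It suffices to prove (1). Fix $\omega$, and set
$$g_B(\omega')=\ell_B(\omega')\,\frac{p(\omega\mid x_{I_B})}{p(\omega\mid x_{S_B})}.$$
By (6), $E^\omega g_B(\omega')=E^\omega\big[E[\ell_B(\omega')\mid x_{I_B}]\big]\le1$. By (8), $E^\omega\log g_B(\omega)\ge-|B|L$. Formula (5) also holds with $g$ in place of $\ell$, so
$$p_R(\omega\mid x_A)\ge\prod_B\frac{g_B(\omega)}{\sum_{\omega'}g_B(\omega')}.$$
There are at most $n$ blocks, so Jensen's inequality gives $E^\omega\log p_R(\omega\mid x_A)\ge-nL-n\log m$. Since $\nu(\omega)\ge\mu(\omega)E^\omega p_R(\omega\mid x_A)$, a second application of Jensen's inequality gives (1). ■

### Proposition 2

Write $e=p_R(x_i=1\mid x_A)$, $\Lambda=\prod_B\ell_B(1)$ and $\gamma=4n+4$.

**Step 1: The agent is unbiased if $C$ is regular, and $\kappa\ge2$ otherwise.**

If $C$ is regular, apply Lemma 3 with $W=C$ and with $\rho$ the marginal of $p$. For any $\Omega$, we have $p_R(x_i\mid x_A)=\hat\rho(x_i\mid x_S)$. Since $\hat\rho$ agrees with $p$ on $S$ and on $\{i\}$, averaging gives $\nu=\mu$.

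Suppose $C$ violates (a). Since the cells are regular, the upper nodes of the offending v-collider are $i$ and some node $v$. Take $\mathcal U=\{\{i,v\}\}$. Node $i$ contributes one to $\Psi$. If $v$ is hidden, it also contributes one, and $D_{\mathcal U}$ vanishes on subsets of $A$. If $v$ is observed, then $D_{\mathcal U}(A)=1$, and any contribution of $v$ cancels against that of its block. All other terms vanish, so the objective in (3) equals $2$.

Suppose $C$ satisfies (a) but has an observed child $v$ that is not adjacent to another observed neighbor $u$. Take $\mathcal U=\{C\cup\{u\},C\cup\{v\}\}$. Then $D_{\mathcal U}(T)=1$ exactly when $T$ meets $C$ or contains both $u$ and $v$. So $D_{\mathcal U}(A)=1$, and the root of $C$ contributes one, because $v$ is not its parent. An observed member of a block $B$ is adjacent to all other nodes of $S_B$. Hence $S_B$ contains both $u$ and $v$ only if $I_B$ does, and all block terms vanish. The objective is at least $2$.

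**Step 2: For every block,**
$$E|\ell_B(0)-1|=\sum_{x_{S_B}}\big|Q_B^0(x_{S_B})-p(x_{S_B})\big|\le\gamma\mu.\tag{9}$$

Apply (7) with $\omega=0$. Then $h\ge(1-\mu)\prod_{j\in B}p(0\mid x_{R(j)})$, so
$$(1-h)^+\le\mu+\sum_{j\in B:\ i\notin R(j)}p(1\mid x_{R(j)}).$$
Each term of the sum has the same expectation under $\hat\rho$ as under $p^0$, and this is at most $\mu/(1-\mu)\le2\mu$. By (6), $E_{\hat\rho}h\le1$. Hence $E_{\hat\rho}|h-1|\le2E_{\hat\rho}(1-h)^+\le(4n+2)\mu$. Finally, $\hat\rho$ agrees with $p^0$ on $S_B$, and $\sum_x|p^0(x)-p(x)|=2\mu$. This proves (9). Together with (6), it also gives $E\ell_{B^*}(1)\le\gamma\mu$.

**Step 3: $\nu\gtrsim\mu^\kappa$ for every $p\in\mathcal P(\mu)$.**

If $C$ is regular, this follows from $\nu=\mu$. By Step 1, we may therefore assume $\kappa\ge2$.

The value of $\nu$ depends only on the marginals of $p$ on $A$ and on the families. Replace $p$ by the distribution of maximal entropy with these marginals. It has full support, because some feasible distribution does. By the first-order conditions, it is a product of a function of $x_A$ and functions of the $x_{F(j)}$.

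For $T\not\ni i$, let $U(T)$ be the component of $i$ in $H-T$. The product form implies $p(x_i\mid x_{N-U(T)})=p(x_i\mid x_T)$. With $d$ and $L$ defined for $\omega=1$, this gives $d(N-U(T))=d(T)$.

For $s\in(0,L)$, let $\mathcal U_s$ consist of the sets $U\ni i$ that are connected in $H$ and satisfy $d(N-U)<s$. It contains $U(\varnothing)$, so it is a system. If $T$ misses a member of $\mathcal U_s$, then $d(T)<s$ by monotonicity. Conversely, if $d(T)<s$, then $i\notin T$, and $T$ misses the member $U(T)$. Hence $d=\int_0^LD_{\mathcal U_s}\,ds$. Since $\Psi$ is linear, $d(A)+\Psi(d)\le\kappa L$. Summing (8) over blocks now gives
$$E^1\log\Lambda-d(A)\ge-\kappa L.\tag{10}$$

Let $\Gamma_B=\max\{1,\ell_B(0)\}$ and $\Gamma=\prod_B\Gamma_B$. By (5), $e\ge\min\{1,\Lambda\}/(2\Gamma)$. Since $\mu E^1Y\le EY$ for any $Y\ge0$, (9) and (6) imply
$$E^1\Gamma_B\le1+\gamma,\qquad E^1[\mu\,\ell_B(1)]\le1 .$$
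Let $\eta=p^1(\Lambda>1)$. There are two cases.

If $\eta\ge1/L$, use $E^1[\Gamma_B\mid\Lambda>1]\le(1+\gamma)/\eta$. Applying Jensen's inequality to the logarithms gives $E^1[1/\Gamma\mid\Lambda>1]\ge(\eta/(1+\gamma))^n$. Therefore
$$\nu\gtrsim\mu\eta^{n+1}\ge\mu L^{-n-1}\gtrsim\mu^2\ge\mu^\kappa .$$

If $\eta<1/L$, use $\log\ell_B(1)\le L+\mu\ell_B(1)$ to obtain $E^1(\log\Lambda)^+\le\eta nL+n\le2n$. Hence
$$E^1\log e\ge E^1\log\Lambda-2n-\log2-n\log(1+\gamma).$$
Since $\nu=E^1[e\,p(x_A)/p^1(x_A)]$, Jensen's inequality gives $\log\nu\ge E^1\log e-d(A)$. The claim follows from (10).

**Step 4: $\nu\lesssim\mu^{1/w}$ for every $p\in\mathcal P(\mu)$.**

First, for $B\ne B^*$,
$$E[\ell_B(1)\mid x_{J_B}]=1.\tag{11}$$
To see this, sum the exposed nodes out of $Q_B^1$, children before parents. No unexposed member of $B$ has $i$ or an exposed node as a parent. The result is therefore the same as summing the exposed nodes out of $\hat\rho$, where $\rho$ is now the marginal of $p$. Since $J_B\subseteq S_B$, we obtain $Q_B^1(x_{J_B})=p(x_{J_B})$, which is (11).

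Dilworth's (1950) theorem states that a finite partial order whose largest set of pairwise incomparable elements has size $w$ can be partitioned into $w$ chains. Take such a partition of the blocks. Let $\Lambda_1,\dots,\Lambda_w$ be the products of $\ell_B(1)$ along the chains.

If $B'$ is the top of a chain, the other factors in that chain are functions of $x_{J_{B'}}$. By (11), we can remove factors from the top without changing the expectation. The block $B^*$ can only be at the bottom of its chain. So the product for that chain has expectation at most $\gamma\mu$, and the others have expectation one. Hölder's inequality gives
$$E\Lambda^{1/w}\le\prod_{k=1}^w(E\Lambda_k)^{1/w}\le(\gamma\mu)^{1/w}.$$
By (9), the event that some $\ell_B(0)<\frac12$ has probability at most $2n\gamma\mu$. Outside it, $e\le\min\{1,2^n\Lambda\}\le2^n\Lambda^{1/w}$. Hence $\nu\le2n\gamma\mu+2^n(\gamma\mu)^{1/w}$.

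**Step 5: $\inf\nu\lesssim\mu^\kappa$.**

In this step and the next, we may assume that $\mu$ is below a threshold that depends on $n$. For larger $\mu$, independent variables give $\nu=\mu$, which suffices.

Both steps use the following construction. Let $\mathcal U$ be a nonempty collection of sets containing $i$, and let $\tau\in[2\gamma\mu,\frac14]$. The distribution $\pi$ assigns:

- probability $\mu$ to the all-ones point $\mathbf 1$;
- probability $\tau$ to the point that differs from $\mathbf 1$ only in having $x_i=0$;
- equal shares of the rest to points $x^U$, $U\in\mathcal U$. At $x^U$, the target is $0$, the nodes of $U-\{i\}$ carry a label specific to $U$, and all other nodes equal $1$.

Each $x^U$ has probability at least $2^{-n-1}$. By Lemma 4, formulas (5) and (9) extend to $\pi$ under any completion, with $\ell_B$ evaluated at non-null signals. Since $\pi(x_{S_B}=\mathbf 1)\ge\tau\ge2\gamma\mu$, we have $\ell_B(0)\in[\frac12,\frac32]$ at $x_A=\mathbf 1$. The posterior odds at this signal are therefore $\asymp\Lambda$.

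Now let $\mathcal U$ attain the maximum in (3), let $\tau=2\gamma\mu$, and use the alarm completion with value $0$. For every set $T$,
$$\pi(x_T=\mathbf 1)\asymp\mu^{D_{\mathcal U}(T)}.$$

Suppose that $q(x)>0$, $x_A$ is non-null and $x_i=1$. By (4), on each edge of $H$, the point $x$ agrees with some point in the support of $\pi$. If a node carried the label of $U$, agreement with $x^U$ would spread along a path in $U$ to $i$, giving $x_i=0$. Hence $x=\mathbf 1$.

It follows that $e=0$ at every non-null signal other than $\mathbf 1$. At $x_A=\mathbf 1$, only the all-ones term contributes to $\Lambda$. (Any other positive term, extended by ones outside $C$, would give another such point $x$.) Thus
$$\Lambda=\prod_{j\in K}\frac{\pi(x_{F(j)}=\mathbf 1)}{\pi(x_{R(j)}=\mathbf 1)}\prod_B\frac{\pi(x_{I_B}=\mathbf 1)}{\pi(x_{S_B}=\mathbf 1)}\asymp\mu^{\Psi(D_{\mathcal U})}.$$
The average belief is therefore $\lesssim\mu^{D_{\mathcal U}(A)+\Psi(D_{\mathcal U})}=\mu^\kappa$. Apply Lemma 4.

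**Step 6: $\sup\nu\gtrsim\mu^{1/w}$.**

If $w=1$, independent variables suffice. Otherwise, let $\mathcal A$ be a set of $w$ pairwise incomparable blocks. Call $T\subseteq A$ *quiet* if $T\subseteq J_B$ for some $B\in\mathcal A-\{B^*\}$. By incomparability and $J_B\subsetneq S_B$, no $S_B$ with $B\in\mathcal A$ is quiet.

Use the construction of Step 5 with $\mathcal U=\{N-T:T\text{ quiet}\}$ and any $\tau\in[2\gamma\mu,\frac14]$. For $T\subseteq A$, the probability $\pi(x_T=\mathbf 1)$ is $\asymp1$ if $T$ is quiet, and equals $\mu+\tau$ otherwise.

Complete $\pi$ by letting every node take the value $1$ at null parent configurations. Then any $j\ne i$ that has a hidden parent equal to $1$ takes the value $1$ with certainty. I claim that
$$Q^1_{B^*}(x_{S_{B^*}}=\mathbf 1)\ge\mu,\qquad Q^1_B(x_{S_B}=\mathbf 1)\gtrsim\pi(x_{J_B}=\mathbf 1)\quad(B\ne B^*).\tag{12}$$

If $B^*=\{i\}$, the first quantity equals $\mu$. Otherwise $i$ is a child of a cell, whose root $r$ satisfies $R(r)=I_{B^*}$. In the all-ones term, $\pi(x_{I_{B^*}}=\mathbf 1)$ times the factor of $r$ equals $\mu+\tau$. The factor of $i$ is $\mu/(\mu+\tau)$, and all other factors are one. The product is $\mu$.

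Now let $B\ne B^*$. If $B$ has no cell, or if the root of its cell is a child of $i$, the all-ones term equals $\pi(x_{I_B}=\mathbf 1)\ge\pi(x_{J_B}=\mathbf 1)$. Otherwise, $B$ has a cell $W$ whose root has parents $I_B$. If $J_B$ is not quiet, the all-ones term equals $\mu+\tau=\pi(x_{J_B}=\mathbf 1)$.

If $J_B$ is quiet, put $U=N-J_B$. Consider the term in which the exposed nodes equal $1$ and the other nodes of $V_B$ are as in $x^U$. It has $x_{S_B}=\mathbf 1$. On $I_B$ and on the families of unexposed members of $B$, it agrees with $x^U$, so the corresponding factors are $\gtrsim1$.

An exposed node is not the root, so it has a parent in $W$. If that parent is exposed, the node's factor is one. If not, that parent carries the label of $U$. The node also has a parent that is either $i$ or exposed, and this parent equals $1$, unlike at $x^U$. The parent configuration is then null, and the factor is again one. This proves (12).

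At $x_A=\mathbf 1$, (12) gives $\ell_{B^*}(1)\ge\mu$, and $\ell_B(1)\gtrsim1$ for the other blocks. For each $B\in\mathcal A$, the bound improves by a factor of order $1/\tau$. Hence $\Lambda\gtrsim\mu\tau^{-w}$.

Thus a signal of probability at least $\tau$ induces posterior odds $\gtrsim\mu\tau^{-w}$. Take $\tau=\mu^{1/w}$, which is admissible for small $\mu$, and apply Lemma 4.

Steps 3–6 establish both orders of magnitude. When $C$ is regular, $\nu=\mu$ then forces $\kappa=w=1$.

**Step 7: Computation.**

The number $w$ is the width of a partial order on at most $n$ elements, which can be computed by bipartite matching.

Let $\mathcal T$ consist of $\varnothing$ and the $O(n)$ sets that appear in (3). A function $D:\mathcal T\to\{0,1\}$ is the restriction of some $D_{\mathcal U}$ if and only if:

- $D(\varnothing)=0$, and $D(T)=1$ whenever $i\in T$;
- $D(T')\le D(T)$ whenever $i\notin T$ and $T'$ misses $U(T)$.

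Necessity holds because a member of $\mathcal U$ that misses $T$ lies in $U(T)$. For sufficiency, take $\mathcal U=\{U(T):D(T)=0\}$.

Thus (3) maximizes a linear function of binary variables, some of them fixed, subject to pairwise order constraints. This is the maximum-weight closure problem, which reduces to a minimum cut and is solvable in polynomial time (Picard (1976)). ■

## References

[1] Ambuehl, S., R. Bhui and H. Thysen (2026), "Mental Models of Causal Structure in Economics and Psychology," arXiv:2603.29070.

[2] Dilworth, R. (1950), "A Decomposition Theorem for Partially Ordered Sets," *Annals of Mathematics* 51, 161–166.

[3] Eliaz, K., R. Spiegler and Y. Weiss (2021), "Cheating with Models," *American Economic Review: Insights* 3, 417–434.

[4] Kamenica, E. and M. Gentzkow (2011), "Bayesian Persuasion," *American Economic Review* 101, 2590–2615.

[5] Kopparty, S. and B. Rossman (2011), "The Homomorphism Domination Exponent," *European Journal of Combinatorics* 32, 1097–1114.

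[6] Lauritzen, S., P. Dawid, B. Larsen and H.-G. Leimer (1990), "Independence Properties of Directed Markov Fields," *Networks* 20, 491–505.

[7] Levy, G., I. Moreno de Barreda and R. Razin (2022), "Persuasion with Correlation Neglect: A Full Manipulation Result," *American Economic Review: Insights* 4, 123–138.

[8] Picard, J.-C. (1976), "Maximal Closure of a Graph and Applications to Combinatorial Problems," *Management Science* 22, 1268–1272.

[9] Spiegler, R. (2016), "Bayesian Networks and Boundedly Rational Expectations," *Quarterly Journal of Economics* 131, 1243–1290.

[10] Spiegler, R. (2017), "'Data Monkeys': A Procedural Model of Extrapolation from Partial Statistics," *Review of Economic Studies* 84, 1818–1841.

[11] Spiegler, R. (2020), "Can Agents with Causal Misperceptions be Systematically Fooled?" *Journal of the European Economic Association* 18, 583–617.
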